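# Operator-valued Kernels and Localized Null Control of the Heat Equation: Failure of the Representer Theorem and Logarithmic Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [1], an operator-valued kernel was attached to the linear-quadratic control of parabolic equations, and a representer theorem was proposed for state constraints. We determine how much of it survives for the constraint $y(T)=0$. The system is the Dirichlet heat equation on a smooth bounded domain $\Omega\subset\mathbb R^d$, controlled from a smooth open set $\omega\Subset\Omega$. For every nonzero initial state, the representer theorem fails, and the control of minimal $L^2$ norm is not $C^\infty$ up to the final time. With a terminal penalty $\varepsilon^{-1}\|y(T)\|^2$, the controls converge at least as fast as $|\log\varepsilon|^{-1/2}$, and, for each nonzero initial state, no faster than some negative power of $|\log\varepsilon|$. When $\partial\omega$ is analytic, $|\log\varepsilon|^{-1/2}$ is the exact worst-case rate.

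## I. Introduction

Our starting point is the work of Aubin-Frankowski and Bensoussan [1], who showed that the controlled trajectories of a parabolic system form a reproducing kernel Hilbert space (RKHS) and computed its kernel $K$. Their Theorem 2, quoted from [2], asserts that optimal trajectories are finite sums $\sum_nK(\cdot,t_n)z_n$, with coefficients $z_n$ in the state space. They propose it for terminal and state constraints. For a differentiable terminal cost, the representation follows from the Euler equation [1], and we refer to [3] for a duality approach with infinite dimensional outputs. In general, orthogonality only places the optimum in the closure of such sums. We measure the resulting gap for null control of the heat equation.

In this problem, the coefficient at time $T$ is the adjoint datum of the Hilbert Uniqueness Method. Its penalized version is a standard numerical tool [4], [5], and is a form of Tikhonov regularization [6]. Slow convergence and oscillations near the final time are documented in [7]. The closest rigorous result that we know is due to Micu and Zuazua [8]. For boundary control of an interval, they show with biorthogonal families that the adjoint datum can lie outside all Sobolev spaces of negative order. The logarithmic estimates of [9] concern a different quantity, the distance to a target that need not be reachable.

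We go beyond these works in two ways. First, we prove that no coefficient exists, in every dimension and for every nonzero initial state, and we give a geometric lower bound on the growth of its formal Fourier series. Second, we bound the convergence rate of the penalized controls from both sides. The worst-case bounds match when the control region has analytic boundary. We are not aware of an earlier determination of this rate. The kernel formula of [1] is not affected.

Section II states the problem. Section III disproves the representation (Theorem 1) and analyzes the singularity of the optimal control (Theorem 2). Section IV bounds the error of approximate representations (Theorems 3 and 4) and deduces the rates for penalization (Theorem 5).

## II. Null control as a linear quadratic problem

### A. Notation and statement of the problem

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be bounded, open and connected, and let $\omega$ be a nonempty open set with $\bar\omega\subset\Omega$. Both have $C^\infty$ boundary. Set $H=L^2(\Omega)$ and $U=L^2(\omega)\subset H$, and let $\chi$ be multiplication by $1_\omega$. Let $A=-\Delta$ with Dirichlet conditions, and let $(\lambda_k,e_k)$ be its orthonormal eigenpairs. States and controls are real. For complex functions, $(f,h)=\int_\Omega fh$ and $\langle f,h\rangle=(f,\bar h)$. The letters $c,C$ denote positive constants that may change from line to line.

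Fix $T>0$ and consider
$$y'+Ay=\chi v,\qquad y(0)=y_0,\qquad v\in L^2(0,T;U).\tag{1}$$
By [1, Theorem 1], the trajectories, with squared norm $\|y(0)\|^2+\|v\|^2$, form an RKHS with kernel
$$K(s,t)=e^{-(s+t)A}+K^1(s,t),\qquad K^1(s,t)=\int_0^{\min(s,t)}e^{-(s-r)A}\chi e^{-(t-r)A}\,dr.\tag{2}$$
The section $K(\cdot,0)z$ has zero control. The sections $K(\cdot,T)z$ and $K^1(\cdot,T)z$ have control $v_z(t)=\chi e^{-(T-t)A}z$.

We use the observability inequality [9], [10]
$$\|e^{-sA}z\|\le e^{C(1+1/s)}\|\chi e^{-tA}z\|_{L^2(0,s;U)},\qquad s>0,\ z\in H.\tag{3}$$
It implies that every $y_0$ can be steered to $y(T)=0$. Let $v^*$ be the control of minimal norm that does so. It is linear in $y_0$, and $\|v^*\|\le C\|y_0\|$.

The corresponding trajectory is the unique minimizer in the RKHS of
$$\|y(0)\|^2+\|v\|^2+a\,1_{\{(y(0),y(T))\ne(y_0,0)\}},\qquad a>\|y_0\|^2+\|v^*\|^2.$$
This objective is finite and strictly increasing in the norm. So [1, Theorem 2] would give $v^*=v_z$ for some $z\in H$. We quantify the failure of this conclusion by
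$$\eta(y_0,L)=\inf\{\|v^*-v_z\|_{L^2(0,T;U)}:\ \|z\|\le e^L\}.\tag{4}$$

Let $\nu$ be the signed distance to $\partial\omega$, positive outside $\omega$. Fix $\rho>0$ such that $\{|\nu|\le2\rho\}$ is a tubular neighborhood contained in $\Omega$. Set
$$\mathcal C_h=\{h<\nu<\rho\},\qquad \mathcal C=\mathcal C_0.$$

If $\nu(x)\le\rho$, $R$ is small and $\operatorname{Re}s>0$, then $e^{-sA}z$ extends holomorphically to the complex ball of center $x$ and radius $R$, where
$$|e^{-sA}z|\le CR^{-d/2}e^{CR^2/\operatorname{Re}s}\|z\|.\tag{5}$$
This is the interior analyticity estimate for the function $\cosh(x_{d+1}\sqrt A)e^{-sA}z$, which is harmonic on $\Omega\times\mathbb R$.

### B. The optimal control in reversed time

Define $\mathcal Oz(t)=\chi e^{-tA}z$, and let $\mathcal M$ be the closure of $\mathcal OH$ in $L^2(0,\infty;U)$. Elements of $\mathcal M$ are extended by zero to $t<0$. By (3), the norms of $L^2(0,T;U)$ and $L^2(0,\infty;U)$ are equivalent on $\mathcal M$.

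The control $v^*$ is orthogonal to all controls steering $0$ to $0$, so it is a limit of controls $v_z$. Hence $v^*(T-t)=u(t)$ on $(0,T)$ for a unique $u\in\mathcal M$, and $\|v^*-v_z\|$ is comparable to $\|u-\mathcal Oz\|$. Passing to the limit in (3) gives numbers $z_k$ such that, for $t>0$,
$$u(t)=\chi\varphi(t),\qquad\varphi(t)=\sum_kz_ke^{-\lambda_kt}e_k,\qquad\|\varphi(t)\|\le e^{C(1+1/t)}\|u\|.\tag{6}$$
If $v^*=v_z$, then $z_k=(z,e_k)$.

For $t\in\mathbb R$, set $Y(t)=\int_0^\infty e^{-sA}u(t+s)\,ds$. Then $Y\in L^2(\mathbb R;D(A))\cap H^1(\mathbb R;H)$, and
$$Y'=AY-u,\qquad g:=Y(0)=e^{-TA}(Y(T)-y_0).\tag{7}$$
Thus $e^{tA}g$ is defined for $t\le T$, and it equals $Y(t)$ for $t\le0$. Moreover $(u,\mathcal Oz)_{L^2}=(g,z)$ for all $z\in H$. If $y_0\ne0$, then $u\ne0$, and hence $g\neq0$.

Since $u(\cdot+s)=\mathcal O\varphi(s)$ on $(0,\infty)$, the autocorrelation of $u$ is
$$\mathcal R(s):=\int_{\mathbb R}(u(t),u(t+s))\,dt=\sum_kg_kz_ke^{-\lambda_k|s|},\qquad g_k=(g,e_k).$$
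By (6) and (7), $\sum_k|g_kz_k|e^{T\lambda_k/2}\le C\|y_0\|^2$. Writing $\hat u(\lambda)=\int_0^\infty e^{-\lambda t}u(t)\,dt$, we obtain
$$\|u(\cdot+s)-u\|^2_{L^2(\mathbb R;U)}=2(\mathcal R(0)-\mathcal R(s))\le C|s|\,\|y_0\|^2,\tag{8}$$
$$\|\hat u(i\tau)\|^2=\sum_k\frac{2\lambda_kg_kz_k}{\tau^2+\lambda_k^2}.\tag{9}$$

## III. Singularity of the optimal control

### A. Failure of the kernel representation

**Theorem 1.** *For every $y_0\ne0$,*
$$\sup_{x\in\Omega}\operatorname{dist}(x,\omega)\ \le\ \limsup_{k\to\infty}\frac{\log|z_k|}{\sqrt{\lambda_k}}\ \le\ C(\Omega,\omega).$$
*In particular, $v^*\ne v_z$ for every $z\in H$, and even for every $z$ in the dual of some $D(A^n)$.*

*Proof.* The upper bound follows from (6) with $t=\lambda_k^{-1/2}$.

Suppose that $|z_k|\le Ce^{\delta\sqrt{\lambda_k}}$ with $0<\delta<\sup_x\operatorname{dist}(x,\omega)$. Choose a ball in $\Omega$ at distance $\delta''>\delta$ from $\omega$, and a smooth $\psi$ compactly supported in it. Fix $\delta'\in(\delta,\delta'')$. The Gaussian bound $\|\chi e^{-sA}\psi\|\le e^{-\delta''^2/4s}\|\psi\|$ gives $\|\chi(\lambda_k+A)^{-1}\psi\|\le Ce^{-\delta'\sqrt{\lambda_k}}$. Therefore, for $t>0$,
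$$(Y(t),\psi)=\sum_ka_ke^{-\lambda_kt},\qquad a_k=z_k(e_k,\chi(\lambda_k+A)^{-1}\psi)=O\big(e^{-(\delta'-\delta)\sqrt{\lambda_k}}\big).$$

Consider
$$f(t)=\sum_ka_ke^{-\lambda_kt}-(e^{tA}g,\psi).$$
By Weyl's law, $f$ is smooth on the strip $0\le\operatorname{Re}t\le T/2$, holomorphic inside, and satisfies $|f^{(n)}|\le C^{n+1}(2n)!$ there. All the functions $A^n\psi$ vanish on $\omega$, so (7) gives $\partial_t^n(Y,\psi)=(Y,A^n\psi)$. Hence $f^{(n)}(0)=0$ for every $n$.

Taylor's formula gives $|f(t)|\le C(Cn|t|)^n$. Optimizing in $n$, we get $|f(i\sigma)|\le Ce^{-c/|\sigma|}$ for small real $\sigma$. The logarithm of the modulus of a nonzero bounded holomorphic function is locally integrable on the boundary [11]. Thus $f\equiv0$.

On the imaginary axis, $f$ is the difference of two absolutely convergent trigonometric series whose frequencies have opposite signs. Both series must vanish. So each eigencomponent of $g$ is orthogonal to every such $\psi$, and is zero by analyticity. This contradicts $g\ne0$. ∎

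### B. Decomposition of the control

Let $(\zeta_j)$ be an orthonormal basis of $U$ made of clamped plate modes:
$$\zeta_j\in H^2_0(\omega),\qquad\Delta^2\zeta_j=\mu_j^2\zeta_j\ \text{ in }\omega,\qquad\mu_j>0.$$
Extension by zero embeds $H_0^2(\omega)$ in $D(A)$. By (6), $\partial_t(u,\zeta_j)=-(u,A\zeta_j)$ for $t>0$. Hence $\beta_j=\lim_{t\downarrow0}(u(t),\zeta_j)$ exists, and
$$(\hat u(\lambda),(A+\lambda)\zeta_j)=\beta_j,\qquad\operatorname{Re}\lambda\ge0.\tag{10}$$

The vectors $(A-i\tau)\zeta_j$ are orthogonal, with squared norms $\mu_j^2+\tau^2$. So the projection of $\hat u(i\tau)$ on $(A-i\tau)H^2_0(\omega)$ is
$$p(\tau)=\sum_j\frac{\beta_j(A-i\tau)\zeta_j}{\tau^2+\mu_j^2}.$$
By (9), the remainder $r(\tau)=\hat u(i\tau)-p(\tau)$ satisfies
$$\|r(\tau)\|^2=\sum_k\frac{2\lambda_kg_kz_k}{\tau^2+\lambda_k^2}-\sum_j\frac{\beta_j^2}{\tau^2+\mu_j^2}.\tag{11}$$
This identity forces a singularity of the state just outside $\omega$. Let $\mathcal F$ denote the Fourier transform in $t\in\mathbb R$.

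**Proposition 1.** *If $y_0\ne0$, there are $n\in\mathbb N$ and $c>0$, depending on $y_0$, such that for all large $\tau$,*
$$\|\mathcal FY(\tau)\|_{H^2(\mathcal C)}\ge c\,\tau^{-n-2}.\tag{12}$$

*Proof.* Consider the measures $m_1=\sum_k2\lambda_kg_kz_k\delta_{\lambda_k}$ and $m_2=\sum_j\beta_j^2\delta_{\mu_j}$. The total variation of $m_1$ integrates $e^{T\lambda/4}$, and $m_2$ is positive.

Suppose that all their even moments agree. Then $m_2$ integrates $\cosh(T\lambda/4)$. The cosine transform of $m_1-m_2$ is analytic on $\mathbb R$, and all its derivatives vanish at $0$. Thus $m_1=m_2$, and $\hat u(i\tau)=p(\tau)$ by (11). Inverting the Fourier transform at negative times gives
$$0=\sum_j\frac{\beta_j}{2\mu_j}e^{\mu_jt}(A-\mu_j)\zeta_j,\qquad t<0.$$
For each $\mu$, the function $\zeta=\sum_{\mu_j=\mu}\beta_j\zeta_j$ therefore solves $A\zeta=\mu\zeta$ in $\Omega$. It vanishes outside $\omega$, hence everywhere. So all $\beta_j$ vanish and $u=0$, a contradiction.

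Let $2n$ be the first even order at which the moments differ, that of $m_2$ being possibly infinite. Insert in (11) the identity
$$\frac1{\tau^2+\lambda^2}=\sum_{l<n}\frac{(-\lambda^2)^l}{\tau^{2l+2}}+\frac{(-\lambda^2)^n}{\tau^{2n}(\tau^2+\lambda^2)}.$$
By dominated and monotone convergence, $\tau^{2n+2}\|r(\tau)\|^2$ has a limit in $(0,+\infty]$.

Finally, $\hat u(i\tau)=(A-i\tau)\mathcal FY(\tau)$. Extend $\mathcal FY(\tau)|_{\mathcal C}$ to a function $F\in H^2(\mathbb R^d)$ of comparable norm. The restriction of $\mathcal FY(\tau)-F$ to $\omega$ lies in $H_0^2(\omega)$, so
$$\|r(\tau)\|\le\|(-\Delta-i\tau)F\|_{L^2(\omega)}\le C(1+|\tau|)\|\mathcal FY(\tau)\|_{H^2(\mathcal C)}.$$
This proves (12). ∎

### C. Boundary layer outside the control region

At time $t$ before it vanishes, a solution of the heat equation is confined near $\partial\omega$ on the scale $t$. This is much smaller than the diffusion length $\sqrt t$, and our lower bounds come from that discrepancy. The proof uses the Gaussian weight and the spectral splitting of parabolic unique continuation [12], [13].

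**Proposition 2.** *Let $\|w(t)\|_{H^1(\Omega)}\le1$ for $t<T/2$. Assume that $w=0$ for $t\le0$, and that $\partial_tw+\Delta w=0$ in $(-\infty,T/2)\times(\Omega\setminus\bar\omega)$. Then, for small $h>0$,*
$$\|w(t)\|_{H^2(\mathcal C_h)}\le Ch^{-C}e^{-ch/t},\qquad0<t\le T/4.\tag{13}$$

*Proof.* Place the origin at a point where $\nu=\rho$. The open ball $B_\rho$ lies in $\Omega\setminus\bar\omega$, where $w$ is smooth.

Fix $0<t_0\le h/4$. Let $\theta$ be a standard cutoff equal to $1$ on $B_{\rho-2t_0}$ and supported in $B_{\rho-t_0}$. Then $f=(\partial_t+\Delta)(\theta w)$ vanishes on $B_{\rho-2t_0}$, and $\|f(t)\|\le Ct_0^{-2}$. The function $V(t,\xi)=(\theta w)(t,\sqrt t\,\xi)$ solves
$$t\,\partial_tV=\mathcal NV+tf(t,\sqrt t\,\xi),\qquad\mathcal N=-\Delta+\tfrac12\xi\cdot\nabla.$$
The operator $\mathcal N$ is self-adjoint on $L^2(e^{-|\xi|^2/4}d\xi)$, whose norm we write $\|\cdot\|_*$. With $b=(\rho-2t_0)^2/8$,
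$$\|f(t,\sqrt t\,\cdot)\|_*\le Ct_0^{-2}t^{-d/4}e^{-b/t}.$$

Split the spectrum of $\mathcal N$ at $a=b/t_0-d/4$. Integrate the lower part from $t=0$, where $V$ vanishes to infinite order. Integrate the upper part from $t=T/4$. This gives
$$\|V(t_0)\|_*\le C(4t_0/T)^a+Ct_0^{-2}\int_0^{T/4}(t_0/t)^at^{-d/4}e^{-b/t}\,dt.$$
The integrand is maximal at $t=t_0$, and its value at $T/4$ is comparable to the first term. Hence
$$\int_{B_{\rho-2t_0}}|w(t_0)|^2e^{-|x|^2/4t_0}\,dx\le Ct_0^{-4}e^{-\rho^2/4t_0}.$$

It follows that $\|w(t)\|_{L^2(B_{\rho-h/2})}\le Ch^{-2}e^{-ch/t}$ for $t\le h/4$. For $t>h/4$, this bound is immediate. Interior regularity bounds the $H^4$ norm on the same ball by $Ch^{-C}$, and interpolation gives the $H^2$ estimate. Finally, $O(h^{-d})$ such balls cover $\mathcal C_h$. ∎

### D. Example of eigenfunction targets

Fix $k$ and write $g=e_k$, $\lambda_*=\lambda_k$. By (3) and the Riesz theorem, there is $u\in\mathcal M$ with $(u,\mathcal Oz)_{L^2}=(g,z)$ for all $z$. By (7), it is the reversed optimal control of
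$$y_0=Y(T)-e^{\lambda_*T}e_k.\tag{14}$$
Formula (9) becomes $\|\hat u(i\tau)\|^2=m/(\tau^2+\lambda_*^2)$, where $m=2\lambda_*\|u\|^2$.

Let $\hat Y$ be the Laplace transform of $Y$ on $t>0$, and set
$$W(\lambda)=(\lambda-\lambda_*)\hat Y(\lambda)-g,\qquad G(\lambda)=(\lambda-\lambda_*)\hat u(\lambda).$$
From (7), $(A-\lambda)\hat Y=\hat u-g$, so $(A-\lambda)W=G$. On the imaginary axis, $\|AW\|^2+\tau^2\|W\|^2=\|G\|^2=m$. Since $W$ is holomorphic with polynomial growth, the Phragmén–Lindelöf principle gives
$$\|W(\lambda)\|_{H^2}+|\lambda|\,\|W(\lambda)\|\le C\sqrt m,\qquad\operatorname{Re}\lambda\ge0.\tag{15}$$

Test the equation for $W(i\tau)$ against $e^{\sqrt{|\tau|}\,\nu_+}\overline W$, where $\nu_+=\max(\nu,0)$. Taking real and imaginary parts gives the Agmon estimate
$$\|e^{\sqrt{|\tau|}\,\nu_+/2}W(i\tau)\|\le4\sqrt m/|\tau|.\tag{16}$$

We claim that, for small $h$ and $\operatorname{Re}\lambda\ge\max(1,|\lambda|/2)$,
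$$\|W(\lambda)\|_{L^2(\{\nu>h\})}\le C\sqrt m\,h^{-C}e^{-c\sqrt{h\operatorname{Re}\lambda}}.\tag{17}$$
On $\{\nu>\rho/2\}$, apply the Phragmén–Lindelöf principle to $e^{c\sqrt\lambda}W$, using (16). For the remaining region, (15) shows that $W/(1+\lambda)$ is the Laplace transform of a function $w\in L^2(\mathbb R;D(A))\cap H^1(\mathbb R;H)$ that vanishes for $t\le0$. This function is bounded by $C\sqrt m$ in $H^1(\Omega)$ and solves $\partial_tw+\Delta w=0$ outside $\bar\omega$. The $L^2$ part of (13) therefore holds for $w/\sqrt m$, and it extends trivially to $t>T/4$. Taking Laplace transforms gives (17) on $\mathcal C_h$.

The constants in (15)–(17) do not depend on $k$.

**Proposition 3.** *For infinitely many $k$, one has $\gamma:=m-\sum_j\beta_j^2>0$.*

*Proof.* By the local Weyl law, $\|e_k\|_{L^2(\{\nu>\rho/2\})}\ge c$ for infinitely many $k$. We consider only large such $k$. Since $W(\lambda_*)=-g$, (17) gives
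$$\sqrt m\ge c\,e^{c\sqrt{\lambda_*}}.\tag{18}$$

Using a fixed extension operator, extend $(\mu_j-\Delta)\zeta_j$ from $\omega$ to $f_j\in C_c^\infty(\Omega)$. Elliptic regularity gives $\|f_j\|_{C^q}\le C_q\mu_j^{q/2+C}$ for every $q$. The function $(A-\mu_j)f_j$ vanishes on $\omega$, so Taylor's formula gives
$$|(A-\mu_j)f_j|\le C_q\,\nu_+^q\,\mu_j^{q/2+C}.$$

Set $b_j(\lambda)=(W(\lambda),(A-\mu_j)f_j)$. Split this integral at $\nu=\mu_j^{-3/4}$, and use (15) and (17). For every $q$, we obtain
$$|b_j(\lambda)|\le C_q\sqrt m\,\mu_j^{-q}\qquad\text{if }|\lambda-\mu_j|\le3,\ \operatorname{Re}\lambda\ge0.$$
By (10), $b_j(\mu_j)=(\mu_j-\lambda_*)\beta_j$. This bounds $\beta_j$ when $|\mu_j-\lambda_*|\ge1$.

When $|\mu_j-\lambda_*|<1$, write instead
$$\beta_j=(\hat Y(\mu_j),(A-\mu_j)f_j)+(g,f_j).$$
Estimate the first term by the maximum principle on $|\lambda-\lambda_*|=2$, where $\hat Y=(W+g)/(\lambda-\lambda_*)$. The terms involving $g$ are polynomial in $\mu_j$, and are absorbed by (18).

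In both cases,
$$|\beta_j|\le\frac{C_q\sqrt m\,\mu_j^{-q}}{1+|\mu_j-\lambda_*|}.$$
Since $\mu_j\ge cj^{2/d}$, dominated convergence gives $m^{-1}\sum_j\beta_j^2\to0$ along our sequence of indices $k$. ∎

### E. Regularity in time

**Theorem 2.** *The control $v^*$ belongs to $H^\sigma(0,T;U)$ for every $y_0$ and every $\sigma<1/2$. For some $y_0$, it belongs to no $H^\sigma(0,T;U)$ with $\sigma>1/2$. If $y_0\ne0$, then $v^*\notin C^\infty([0,T];U)$.*

*Proof.* The first assertion follows from (8).

For the second, take $y_0$ as in (14), with $\gamma>0$. The left side of (8) equals $ms+o(s)$ as $s\downarrow0$. If $u$ were in $H^\sigma(0,T;U)$ with $\sigma>1/2$, it would also equal $s\|u(0)\|^2+o(s)$. As $\|u(0)\|^2=\sum_j\beta_j^2$, this contradicts $\gamma>0$.

For the third, suppose that $u$ is smooth on $[0,\infty)$. Then $Y$ is smooth with values in $D(A)$ on each closed half-line, and its derivatives decay exponentially. Outside $\bar\omega$, we have $\partial_t^nY=(-\Delta)^nY$, so no derivative jumps at $t=0$. Thus $\mathcal FY$ decays rapidly in $H^2(\mathcal C)$, contrary to (12). ∎

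## IV. Approximate solutions of the control problem

### A. Arbitrary initial conditions

**Theorem 3.** *There is $C$ such that $\eta(y_0,L)\le CL^{-1/2}$ whenever $\|y_0\|\le1$ and $L\ge1$. For every $y_0\ne0$, there are $c,\kappa>0$, depending on $y_0$, such that $\eta(y_0,L)\ge cL^{-\kappa}$ for all large $L$.*

*Proof.* For the upper bound with $L$ large, take $z=\varphi(s)$ with $s=C/L$, and use (6) and (8). For bounded $L$, take $z=0$.

For the lower bound, let $\|z\|\le e^L$ and put $\eta=\|u-\mathcal Oz\|$. We may assume $\eta\le\|u\|$. Let $Y_z$ be defined like $Y$, with $\mathcal Oz$ in place of $u$. Plancherel's theorem gives
$$\|Y-Y_z\|_{L^2(\mathbb R;H^2(\Omega))}\le C\eta.\tag{19}$$

*Step 1: regularity of $Y_z$.* Fix $0<t\le1$ and $x\in\omega$, and set
$$\Phi(s,\xi)=(e^{-t(1+s)A}z)(x+\sqrt t\,\xi).$$
By (5), $\Phi$ is holomorphic and bounded by $Ct^{-d/4}e^L$ on a complex ball of fixed radius. On a smaller fixed ball, its Taylor polynomial $P$ of degree $\lceil L\rceil$ approximates it within $Ct^{-d/4}$.

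By the cone condition for $\omega$, the smaller ball contains a convex body $Q\ni0$ of fixed shape that corresponds to points of $(0,\infty)\times\bar\omega$. Since $\|\mathcal Oz\|\le2\|u\|$, we get $\|P\|_{L^2(Q)}\le Ct^{-(d+2)/4}$. Markov's inequality on convex bodies [14] implies
$$|\partial^\alpha P(0)|\le C_\alpha L^{2|\alpha|+d+1}\|P\|_{L^2(Q)}.$$
Undoing the scaling, we obtain on $\omega$
$$|\partial_t^j\partial_x^\alpha\mathcal Oz(t)|\le C_{j,\alpha}(L^4/t)^{j+|\alpha|/2+d}.$$
For $t\ge1$, (3) shows that all these derivatives decay exponentially, uniformly in $L$. Consequently $\|\partial_t^jY_z(t)\|\le C_j(L^4/t)^{j+d}$ for $t\le1$.

By transmission regularity [15, Chapter 4], $A^{-1}$ maps functions that are $H^l$ on each side of $\partial\omega$ boundedly to functions that are $H^{l+2}$ on each side. Iterating $AY_z=Y_z'+\mathcal Oz$ yields
$$\|\partial_t^jY_z(t)\|_{H^{2l}(\mathcal C)}\le C_{j,l}(L^4/t)^{j+l+d},\qquad0<t\le1,\tag{20}$$
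with uniform exponential decay for $t\ge1$.

*Step 2: small times.* Let $0<t\le t_1:=L^{-16}$ and $h=t^{3/4}$. The scaled one-dimensional Poincaré inequality, applied along normals, gives
$$\|f\|_{H^2(\mathcal C)}\le C_l\big(\|f\|_{H^2(\mathcal C_h)}+h^{2l}\|f\|_{H^{2l+2}(\mathcal C)}\big).$$
Apply it to $f=Y_z(t)-e^{tA}g$. Since $L^4/t\le t^{-5/4}$, the last term is $O(t^{l/4-5(d+1)/4})$ by (20). For the first term on the right, write $f=(Y_z-Y)+w$ with $w=Y-e^{tA}g$. Proposition 2 shows that $\|w(t)\|_{H^2(\mathcal C_h)}$ decays faster than any power of $t$. Together with (19), this gives, for every $q$,
$$\|Y-e^{tA}g\|_{L^2(0,t_1;H^2(\mathcal C))}\le C_q(\eta+L^{-q}).\tag{21}$$

*Step 3: high frequencies.* Let $\theta$ be smooth, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Set
$$Z(t)=\theta(t/t_1)e^{tA}g+(1-\theta(t/t_1))Y_z(t).$$
In $L^2(\mathbb R;H^2(\mathcal C))$, estimates (19)–(21) give
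$$\|Y-Z\|\le C_q(\eta+L^{-q}),\qquad\|\partial_t^jZ\|\le C_jL^{20(j+1+d)}.$$
Taking $j$ large, the $L^2$ norm of $\mathcal FZ$ on $\{\tau\ge L^{21}\}$ is $O(L^{-q})$. By (12), that of $\mathcal FY$ is at least $cL^{-\kappa}$, with $\kappa=21(n+3/2)$. Choosing $q>\kappa$ gives $\eta\ge cL^{-\kappa}$ for large $L$. ∎

### B. The optimal exponent

**Theorem 4.** *Assume that $\partial\omega$ is real analytic, which is automatic if $d=1$. Let $y_0$ be given by (14), with $k$ as in Proposition 3. Then $\eta(y_0,L)\ge cL^{-1/2}$ for all large $L$.*

*Proof.* We construct a bounded linear map from $\mathcal M$ to the Hardy space $\mathbb H^2$ of the right half-plane. The image of $u$ decays only like $1/\lambda$, whereas the images of slightly smoothed kernel sections become exponentially small.

*Step 1: the map.* In normal coordinates $(x',\nu)$, define $\mathcal EW=W$ outside $\omega$, and
$$\mathcal EW(x',\nu)=\theta_0(\nu)\big(3W(x',-\nu)-2W(x',-2\nu)\big)\qquad\text{for }\nu<0.$$
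Here $\theta_0$ is smooth, equal to $1$ for $\nu\ge-\rho/4$ and to $0$ for $\nu\le-\rho/2$. The operator $\mathcal E$ is bounded on $H$ and on $D(A)$, and $W-\mathcal EW\in H^2_0(\omega)$.

Set $G_1=(A-\lambda)\mathcal EW$. This function takes values in $U$ and is bounded, by (15). Testing against $C_c^\infty(\omega)$ and using (16), we see that $G_1(i\tau)$ tends weakly to $0$ as $|\tau|\to\infty$.

For $\tilde u\in\mathcal M$, put
$$F_{\tilde u}(i\tau)=\langle G_1(i\tau),\mathcal F\tilde u(\tau)\rangle.$$
Its $L^2$ norm is at most $C\|\tilde u\|$. If $\tilde u=\mathcal Oz$, then $\mathcal F\tilde u(\tau)=\chi(A+i\tau)^{-1}z$, so $F_{\tilde u}$ is the boundary value of
$$F_{\mathcal Oz}(\lambda)=(\mathcal EW(\lambda),z).\tag{22}$$
This function lies in $\mathbb H^2$ by (15). By density, every $F_{\tilde u}$ lies in $\mathbb H^2$, and
$$|F_{\tilde u}(\lambda)|\le C\|\tilde u\|(\operatorname{Re}\lambda)^{-1/2}.\tag{23}$$

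*Step 2: the image of $u$.* On the imaginary axis,
$$-(i\tau+\lambda_*)F_u=\langle G_1,G\rangle,\qquad G=(i\tau-\lambda_*)(p+r).$$
Since $\sum_j\beta_j^2<\infty$, the vector $(i\tau-\lambda_*)p(\tau)$ converges strongly to $\sum_j\beta_j\zeta_j$. Its product with $G_1$ therefore tends to $0$. Next, $G-G_1$ belongs to $(A-i\tau)H_0^2(\omega)$, which is orthogonal to $r$. By (11),
$$\langle G_1,(i\tau-\lambda_*)r\rangle=(\tau^2+\lambda_*^2)\|r\|^2\longrightarrow\gamma.$$
Thus $(\lambda+\lambda_*)F_u$ has bounded boundary values, which tend to $-\gamma$. As $F_u\in\mathbb H^2$, this function is in the Smirnov class, so it is the Poisson integral of those values. We conclude that
$$|F_u(\lambda)|\le C/|\lambda|,\qquad xF_u(x)\to-\gamma\quad\text{as }x\to+\infty.\tag{24}$$

*Step 3: the image of a kernel section.* Let $\delta>0$ be small. In the rest of the proof, constants are independent of $\delta$ unless marked $C_\delta$.

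Given $\|z\|\le e^L$, set $s=\delta^2/L$, $z'=e^{-sA}z$ and $\tilde u=\mathcal Oz'$. By (8),
$$\|u-\tilde u\|\le\|u-\mathcal Oz\|+C\delta L^{-1/2}.\tag{25}$$
Changing variables in (22) gives
$$F_{\tilde u}(\lambda)=\int_{\Omega\setminus\omega}W(\lambda)f,\qquad\|f\|\le Ce^L.$$
Near $\partial\omega$, the function $f$ is a combination of $z'(x',\nu)$, $z'(x',-\nu)$ and $z'(x',-\nu/2)$ with fixed analytic coefficients. By (5), for any fixed $C_1$ and small $\delta$, it extends holomorphically to the complex $C_1\delta$-neighborhood of $\partial\omega$. There it is bounded by $C_\delta e^{CL}$, with $C$ depending on $C_1$.

We use the linear Cauchy–Kovalevskaya theorem [16, Section 9.4], in the following form obtained by flattening the boundary and rescaling. Let $\Theta$ be holomorphic and bounded by $1$ on a complex ball of small radius $R$, centered on $\partial\omega\times\mathbb R$. Then $\Delta\Psi=\Theta$, with zero Cauchy data on $\partial\omega\times\mathbb R$, has a unique holomorphic solution on the concentric ball of radius $cR$, and $|\Psi|\le C$. Here $c$ and $C$ depend only on $\omega$.

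Apply this with $\Theta=f(x)e^{\sqrt\lambda\,x_{d+1}}$, real $\lambda\ge1$, and $R=C_1\delta$, where $C_1=4/c$. By uniqueness, $\Psi=\psi(x)e^{\sqrt\lambda\,x_{d+1}}$, and the local solutions agree. We obtain $\psi$ on $\{0\le\nu\le2\delta\}$, with zero Cauchy data on $\partial\omega$, such that
$$(\Delta+\lambda)\psi=f,\qquad|\psi|+|\nabla\psi|\le C_\delta e^{CL+C\delta\sqrt\lambda}.$$

Let $\theta$ be a cutoff equal to $1$ for $\nu\le\delta$ and to $0$ for $\nu\ge2\delta$. Since $(\Delta+\lambda)W=0$ outside $\bar\omega$, Green's formula gives $\int_{\Omega\setminus\omega}W(\Delta+\lambda)(\theta\psi)=0$. Hence
$$F_{\tilde u}(\lambda)=\int_{\{\nu>\delta\}}W(\lambda)\big((1-\theta)f-[\Delta,\theta]\psi\big).$$
By (17),
$$|F_{\tilde u}(\lambda)|\le C_\delta\exp\big(CL+C\delta\sqrt\lambda-c\sqrt{\delta\lambda}\big).$$
For small $\delta$, half of the last term absorbs the middle one. So there is $C_2$ such that, for $L$ large depending on $\delta$,
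$$|F_{\tilde u}(\lambda)|\le e^{-2L}\qquad\text{for real }\lambda\ge\Lambda:=C_2L^2/\delta.\tag{26}$$

*Step 4: comparison.* Set $x=C_3L/\delta$, with $C_3$ chosen below. Suppose that $\|u-\tilde u\|\le c_1x^{-1/2}$. If $c_1$ is small, depending only on $\gamma$ and the constant in (23), then (23) and (24) give, for large $L$,
$$|F_{\tilde u}(x)|\ge\frac\gamma{2x},\qquad|F_{\tilde u}(\lambda)|\le\frac{C_4}x\quad\text{on }\operatorname{Re}\lambda\ge x/2.$$
The constant $C_4$ does not depend on $C_3$.

In this half-plane slit along $[\Lambda,\infty)$, the harmonic measure of the slit at $x$ is
$$\frac2\pi\arcsin\frac{x/2}{\Lambda-x/2}\ \ge\ \frac x{\pi\Lambda}=\frac{C_3}{\pi C_2L}.$$
For large $L$, (26) gives $x|F_{\tilde u}|/C_4\le e^{-L}$ on the slit. The two-constants theorem then yields
$$|F_{\tilde u}(x)|\le\frac{C_4}x\,e^{-C_3/(\pi C_2)}.$$
This is a contradiction once $C_3$ is large enough. By (25), we conclude that
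$$\|u-\mathcal Oz\|\ge\big(c_1\sqrt{\delta/C_3}-C\delta\big)L^{-1/2}.$$
The bracket is positive for a sufficiently small fixed $\delta$. ∎

### C. Quadratic terminal penalty

For $\varepsilon>0$, let $v^\varepsilon$ minimize $\|v\|^2+\varepsilon^{-1}\|y(T)\|^2$ subject to (1). The terminal cost is now differentiable, so the Euler equation argument of [1] applies:
$$v^\varepsilon=v_{z^\varepsilon},\qquad(K^1(T,T)+\varepsilon)z^\varepsilon=-e^{-TA}y_0.\tag{27}$$

**Theorem 5.** *Under the assumptions of Section II-A, the following hold.*

1. *For all $y_0$ and $0<\varepsilon\le1/2$, one has $\|v^*-v^\varepsilon\|\le C|\log\varepsilon|^{-1/2}\|y_0\|$.*
2. *For every $y_0\ne0$, there are $c,\kappa>0$ such that $\|v^*-v^\varepsilon\|\ge c|\log\varepsilon|^{-\kappa}$ for all small $\varepsilon$. Moreover, $e^{-TA}y_0$ lies in the range of $K^1(T,T)^\theta$ for $\theta=1/2$ and for no $\theta>1/2$.*
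3. *If $\partial\omega$ is analytic, then some $y_0$ satisfies $\|v^*-v^\varepsilon\|\ge c|\log\varepsilon|^{-1/2}$ for all small $\varepsilon$. In that case, the initial states with error $o(|\log\varepsilon|^{-1/2})$ form a proper closed subspace of $H$.*

*Proof.* Since $(v^*,v_z)_{L^2}=-(e^{-TA}y_0,z)$, equation (27) says that $z^\varepsilon$ minimizes $\|v^*-v_z\|^2+\varepsilon\|z\|^2$. Therefore
$$\|v^*-v^\varepsilon\|^2\le\eta(y_0,L)^2+\varepsilon e^{2L}.$$
Taking $L=|\log\varepsilon|/4$ in Theorem 3, and using linearity, proves assertion 1.

Comparison with $z=0$ gives $\|z^\varepsilon\|\le\varepsilon^{-1/2}\|v^*\|$. Hence $\|v^*-v^\varepsilon\|\ge\eta(y_0,|\log\varepsilon|)$ for small $\varepsilon$, and both lower bounds follow from Theorems 3 and 4. The set in assertion 3 is a subspace by linearity. It is closed by assertion 1, and proper by the lower bound.

Finally, write $X=K^1(T,T)$. The range of $X^{1/2}$ is the reachable space, which contains $e^{-TA}y_0$. If $e^{-TA}y_0=X^\theta w$ with $1/2<\theta\le1$, then
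$$\|v^*-v^\varepsilon\|=\|\varepsilon X^{\theta-1/2}(X+\varepsilon)^{-1}w\|\le\varepsilon^{\theta-1/2}\|w\|.$$
This contradicts the logarithmic lower bound. Larger values of $\theta$ give smaller ranges. ∎

## Conclusion

For localized null control of the heat equation, the representer theorem of [1] would place $e^{-TA}y_0$ in the range of $K^1(T,T)$. By Theorem 5, the best possible power of this operator is $1/2$, for every nonzero initial state. What remains is an approximate representation. An error $\eta$ in the control can always be achieved, for $\|y_0\|\le1$, with a coefficient of size $\exp(C\eta^{-2})$. When $\partial\omega$ is analytic, size $\exp(c\eta^{-2})$ is necessary in the worst case. For a merely smooth $\partial\omega$, we have shown that penalization converges logarithmically, but we have not identified the worst-case exponent.
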